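# When do aligned neurons make a ReLU-network a GCNN?

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network can often be aligned with its mirror image by permuting channels. This is read as evidence that it is close to a group convolutional network (GCNN), although the aligning permutations need not form a group representation. We ask whether the conclusion holds anyway. For every finite group, we show that an equivariant ReLU-network whose neurons align up to error $\varepsilon$ is within $O(\varepsilon)$ of a GCNN that is no wider. No identifiability assumption is needed. The constant must depend on the group, and for the symmetric group $S_m$ at width $m^k$ it grows at least like $m^{k/2}$. Our main result is that any fixed proportion of extra width removes the dependence on $m$. The optimal constant becomes $\exp((1+o(1))\sqrt{k\ln k})$, and a width factor depending only on $k$ makes it absolute. Consequently, unconstrained networks of polynomial width whose neurons are reproducible across training runs approximately obey the Weisfeiler–Leman limits of equivariant graph networks.

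## 1 Introduction

One way to see whether a network has learnt a symmetry is to look for transformed copies of its neurons. Bökman and Kahl [5] flip all filters of a CNN and search for channel permutations that align the flipped net with the original. They argue that the permutation conjecture of Entezari et al. [8] supplies such permutations. If these have order two, they define representations of the flip group and the net is close to a GCNN. This leads them to conjecture that SGD finds approximate GCNNs.

Order two is an assumption in this argument, and their experiments also find cycles of other lengths. For a larger group, permutations found separately for each element would have to satisfy the entire multiplication table. We therefore ask two questions.

**(Q1)** If the neurons of a network can be aligned with those of its transformed copies, is it close to a GCNN of about the same size?

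**(Q2)** How does the answer depend on the group?

We first show that repairing the permutations loses a square root. We then answer (Q1) positively, with linear error, by merging neurons instead. For an equivariant net of width $n$, we construct a GCNN whose distance to it is at most $\gamma$ times an alignment defect defined in Section 3. The table answers (Q2). Here $D(G)$ is the largest diameter of a connected Cayley graph of a subgroup of $G$, and $m$ is large in terms of $k$.

| Group | GCNN width | Constant $\gamma$ |
|---|---|---|
| Flips | $n$ | at most $3\sqrt2$ |
| Any finite $G$ | $n$ | at most $2(D(G)+1)\sqrt{\lvert G\rvert}$ |
| Any finite $G$ | $2n$ | at most $2\sqrt2\,(D(G)+1)$ |
| $S_m$, $n\le m^k$ | $n$ | at least of order $m^{k/2}$ |
| $S_m$, $n\le m^k$ | $2n$ | $\exp((1+o(1))\sqrt{k\ln k})$, optimal |
| $S_m$, $n\le m^k$ | $4(k+1)^k n$ | at most $4000$ |

The lower bounds in the table concern the approximation of hidden layers.

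### 1.1 Related work

**Layerwise equivariance.** Equivariance implies layerwise equivariance for certain shallow ReLU-networks [2, 5]. Shahverdi et al. [16] prove this at any depth, assuming exact equivariance and identifiable parameters. Identifiability of ReLU-networks is only partly understood. Our hypothesis is approximate and can be measured on a given net. It is close to the count of transformed filters used by Bruintjes et al. [6].

**Stability of group actions.** Becker and Chapman [4] show that an approximate homomorphism from a finite group to a symmetric group is close to an exact one on slightly more points. They also show that extra points are needed, and Proposition 3.6(i) uses the same idea of deleting a point. In our problem the permutations can be far from every homomorphism. Only the vectors that they match are close.

**Supports and dense sets of permutations.** Anderson and Dawar [3] show that gates in small, exactly symmetric circuits have small supports, and relate such circuits to counting logic. Keevash and Lifshitz [11, Theorem 1.3] show that a bounded power of a sufficiently dense symmetric subset of $A_m$ contains a large pointwise stabilizer. Their theorem gives a version of Lemma 4.2 with supports of size $O(k)$, which would lead to width $n^{O(1)}$. We give an elementary proof with support size at most $k$ and a count that keeps the width linear in $n$.

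**Borrowed techniques.** Lemma 3.3 adapts the filtering method of Lin and Vitter [14]. Merging similar neurons is a known compression method [17]. Appendix A uses Gowers' quasirandomness bound [9], a density increment of the kind used in [11], and a grid decomposition in the spirit of [1, 10].

### 1.2 Limitations

We do not prove that SGD produces aligned neurons, and we report no experiments. Our hypothesis concerns activations. Example 2.3 shows that an accuracy barrier cannot replace it. The output bounds contain products of operator norms, which may be large in practice. We have not optimized the numerical constants or the threshold on $m$.

## 2 Aligning permutations need not form a representation

Let $G$ be a finite group with orthogonal representations $\tau_0$ and $\tau_L$ on the input and output spaces. Let $\mu$ be a $G$-invariant input distribution with finite second moment. Norms of functions are $L^2(\mu)$-norms, and norms of matrices are operator norms. A network $\theta$ computes

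$$z^1=W_1x+b_1,\qquad z^j=W_j\,\mathrm{ReLU}(z^{j-1})+b_j,\qquad f=z^L .$$

Hidden layer $j$ has $n_j$ channels, each with values in $\mathbb R^{X_j}$. The group permutes the finite set of positions $X_j$ through a representation $\tau_j$. The transformed net $\theta^g$ has weights $W_j^g=\tau_j(g)W_j\tau_{j-1}(g)^{-1}$ and biases $b_j^g=\tau_j(g)b_j$.

The architecture may restrict the block of $W_j$ between two channels, and the bias of a channel, to fixed linear spaces preserved by these transformations. This covers CNNs with flips or quarter turns. It also covers fully connected nets, where each $X_j$ is a point.

We call the function $z^j_i$ computed by a channel a *neuron*. It belongs to $H_j=L^2(\mu;\mathbb R^{X_j})$, on which $G$ acts orthogonally by

$$(gu)(x)=\tau_j(g)\,u(\tau_0(g)^{-1}x).$$

The net $\theta^g$ has neurons $gz^j_i$ and output $gf$. A *GCNN* is a net whose affine layers are equivariant when each hidden $\tau_j$ is combined with a permutation representation on the channels. Its neurons in each layer form a $G$-invariant set.

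For a flip $\tau$, activation matching [13] in its least-squares form minimizes

$$\Delta(\pi)^2=\sum_i\|\tau z_i-z_{\pi(i)}\|^2$$

over permutations $\pi$ of a layer. The minimizer can have arbitrarily large order.

**Example 2.1.** Let $\tau=-I$ on $\mathbb R^2$ and let $\mu$ be standard Gaussian. For odd $n\ge3$, let $w_i$, $i\in\mathbb Z_n$, be equally spaced unit vectors. The net $f_n(x)=\sum_i\mathrm{ReLU}(w_i\cdot x)$ is invariant, because $f_n(x)-f_n(-x)=\sum_iw_i\cdot x=0$.

The vectors nearest to $-w_i$ are $w_{i+(n\pm1)/2}$. This neighbour relation is an odd cycle, so the only optimal permutations are the two $n$-cycles $i\mapsto i+(n\pm1)/2$. They have $\Delta^2=4n\sin^2(\pi/2n)<10/n$. Every involution has a fixed point, and hence $\Delta^2\ge4$.

Since $\|z\|^2=\sum_i\|z_i\|^2=n$ in this example, the next bound is sharp up to a constant.

**Proposition 2.2.** *For every permutation $\pi$ there is a permutation $\iota$ with $\iota^2=1$ and $\Delta(\iota)^2\le\Delta(\pi)^2+2\Delta(\pi)\|z\|$.*

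*Proof.* The cost $\|\tau z_i-z_{i'}\|$ is symmetric in $i,i'$. Consider a cycle $c$ of $\pi$, of length $l$, with squared cost $\Delta_c^2$ and neurons $z_c$. If $l$ is even, its two alternating pairings have average squared cost $\Delta_c^2$.

If $l$ is odd, fix a uniformly random $i\in c$ and pair the other points along the cycle. The pairs contribute at most $\Delta_c^2$ on average. Going around the cycle gives $\|\tau z_i-z_i\|\le\sqrt l\,\Delta_c$. This distance is also at most $2\|z_i\|$, so its mean square is at most $2\Delta_c\|z_c\|$. Sum over cycles and apply Cauchy–Schwarz. ∎

Thus a relative error $\varepsilon$ can become $\sqrt\varepsilon$ when the permutation is repaired. Odd cycles also affect the *GCNN barrier* of [5], the relative loss of accuracy when a net is averaged with its aligned flip.

**Example 2.3.** Let two equally likely classes be uniform on the circles of radii $0.9$ and $1.4$, and classify by the sign of $f_3-1$. We have $\frac{\sqrt3}2|x|\le f_3(x)\le|x|$. The aligned flip is the triangle of weights rotated by $60^\circ$. Each interpolate is a rotated triangle scaled by a factor in $[\frac{\sqrt3}2,1]$, so the accuracy is 100% along the whole segment.

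In a GCNN with three first-layer neurons, fixed neurons have zero weights and paired neurons have opposite weights. It therefore sees at most one linear projection of $x$. The two projected densities overlap in mass $\frac2\pi\arcsin\frac9{14}$, so its error exceeds 22%.

## 3 From aligned neurons to GCNNs

For a vector $u$ and a nonempty finite *reference set* $C$ in an orthogonal representation of $G$, put

$$\varepsilon(u,C)^2=\frac1{|G|}\sum_{g\in G}\operatorname{dist}(gu,C)^2 .$$

Given reference sets $C_j\subset H_j$ with $|C_j|\le n_j$, we define the *alignment defect* $\mathcal E$ by

$$\mathcal E^2=\sum_{j=1}^{L-1}\Lambda_j^2\sum_{i=1}^{n_j}\varepsilon(z_i^j,C_j)^2,\qquad \Lambda_j=\prod_{l>j}\|W_l\|.$$

The main choice of $C_j$ is the layer's own set of neurons. The inner sum is then at most the squared cost of activation matching, averaged over $G$. A small defect is also necessary for the neurons to be close to those of a GCNN of the same width, since $\varepsilon(u,C)=\operatorname{dist}(u,C)$ for invariant $C$.

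**Definition 3.1.** The group $G$ has *$(\beta,\gamma)$-rounding at width $n$* if the following holds in every orthogonal representation. For all finite sets $U,C$ with $1\le|C|\le n$, there is a $G$-invariant set $\Omega$ such that

$$|\Omega|\le\beta|C|,\qquad \operatorname{dist}(u,\Omega)\le\gamma\,\varepsilon(u,C)\quad\text{for all }u\in U.$$

Write $f^G=|G|^{-1}\sum_g gf$. This is the orthogonal projection of $f$ onto the equivariant functions. It equals $f$ if $f$ is equivariant, and it is at least as close as $f$ to any equivariant target.

**Proposition 3.2.** *Suppose that $G$ has $(\beta,\gamma)$-rounding at width $\max_{0<j<L}n_j$. Then there is a GCNN $\bar f$ of the same depth and layer types, with hidden widths at most $\beta n_j$ and $\|\bar W_j\|\le\|W_j\|$, such that*

$$\|\bar f-f^G\|\le\gamma\,\mathcal E .$$

*Proof.* Run all the nets $\theta^g$ in parallel and average their outputs. The resulting net computes $f^G$. Its $j$th layer is the array $Z^j=(gz^j_i)_{g,i}$. We give such arrays the norm $|a|^2=|G|^{-1}\sum_{g,i}|a_{g,i}|^2$, so its linear maps $\mathbf W_j$ have norm at most $\|W_j\|$. It is a GCNN for the actions $(ha)_{g,i}=\tau_j(h)a_{h^{-1}g,i}$.

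Obtain $\Omega_j$ by rounding, with $U$ the neurons of layer $j$ and $C=C_j$. Let $\omega_i\in\Omega_j$ be nearest to $z_i^j$, and put $\varphi_j(g,i)=g\omega_i$. Let $E_j$ be the orthogonal projection that averages an array over each fibre of $\varphi_j$. It commutes with $G$, and its range is closed under ReLU.

Insert $E_j$ after each hidden affine layer. The result is a GCNN with one channel for each point in the image of $\varphi_j$. Its blocks are linear combinations of transformed original blocks, and so are its biases. Rescale channel $\omega$ by $(|\varphi_j^{-1}(\omega)|/|G|)^{1/2}$. This commutes with ReLU and with $G$, and turns our norm into the Euclidean one. The bounds on $\|\bar W_j\|$ follow.

Let $\bar Z^j$ be the new arrays before rescaling. Then

$$\bar Z^j-Z^j=E_j\mathbf W_j\big(\mathrm{ReLU}(\bar Z^{j-1})-\mathrm{ReLU}(Z^{j-1})\big)-(I-E_j)Z^j ,$$

with the first term absent for $j=1$. The two terms are orthogonal. Since $(g\omega_i)_{g,i}$ lies in the range of $E_j$,

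$$\|\bar Z^j-Z^j\|^2\le\|W_j\|^2\|\bar Z^{j-1}-Z^{j-1}\|^2+\sum_i\|z_i^j-\omega_i\|^2 .$$

Iterating and applying the last layer proves the claim. ∎

### 3.1 Rounding for general groups

Fix $C$ and $\eta\in[0,1)$. Let $r(u)$ be the least $r$ such that $\operatorname{dist}(gu,C)\le r$ for at least $(1-\eta)|G|$ elements $g$. By Markov's inequality, or by bounding a maximum by a sum,

$$r(u)\le\varepsilon(u,C)/\sqrt\eta\quad(\eta>0),\qquad r(u)\le\sqrt{|G|}\,\varepsilon(u,C)\quad(\eta=0).\tag{1}$$

Put

$$N(u)=\{c\in C:\operatorname{dist}(c,Gu)\le r(u)\},\qquad \ell_u(g)=\|gu-u\|.$$

The function $\ell_u$ is subadditive and unchanged by inversion. If $\Pi_K$ denotes averaging over a subgroup $K$, then $\|u-\Pi_Ku\|\le\max_K\ell_u$.

If $gu$ and $hu$ are within $r(u)$ of the same $c$, then $\ell_u(g^{-1}h)\le2r(u)$. So if a subgroup $K$ contains all elements with $\ell_u\le2r(u)$, each $c\in N(u)$ serves at most one left coset of $K$. Hence

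$$K\supseteq\{g:\ell_u(g)\le2r(u)\}\quad\Longrightarrow\quad[G:K]\le\frac{|N(u)|}{1-\eta}.\tag{2}$$

**Lemma 3.3.** *Suppose that each $u\in U$ has a subgroup $K_u$ with $[G:K_u]\le\beta|N(u)|$ and $\|u-\Pi_{K_u}u\|\le\lambda r(u)$. Then there is an invariant $\Omega$ with $|\Omega|\le\beta|C|$ and $\operatorname{dist}(u,\Omega)\le(\lambda+2)r(u)$ for all $u\in U$.*

*Proof.* Go through $U$ in order of increasing $r$. Select $u$ if $N(u)$ is disjoint from $N(u')$ for all previously selected $u'$. Let $\Omega$ be the union of the orbits of $\Pi_{K_u}u$ over the selected $u$. Disjointness gives $|\Omega|\le\beta|C|$.

Every $u$ shares a reference point with a selected $u'$ having $r(u')\le r(u)$. Thus $u$ is within $2r(u)$ of the orbit of $u'$, and each point of that orbit is within $\lambda r(u)$ of $\Omega$. ∎

**Theorem 3.4.** *Let $D=D(G)$ and $0<\eta<1$. At every width, $G$ has rounding with each of*

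$$(\beta,\gamma)=\Big(1,\ 2(D+1)\sqrt{|G|}\Big),\qquad(\beta,\gamma)=\Big(\frac1{1-\eta},\ \frac{2(D+1)}{\sqrt\eta}\Big).$$

*The flip group has $(1,3\sqrt2)$-rounding.*

*Proof.* Let $K_u$ be generated by $\{g:\ell_u(g)\le2r(u)\}$. Then $\ell_u\le2Dr(u)$ on $K_u$. Combine (1), (2) and Lemma 3.3, taking $\eta=0$ for the first pair. For flips, $\|u-\Pi_Gu\|=\ell_u(\tau)/2$, so we may take $\lambda=1$. ∎

In particular, take a CNN and aligning permutations $\pi_j$ *of any order*. There is a flip-equivariant GCNN, no wider than the CNN, with

$$\|\bar f-f^G\|^2\le9\sum_j\Lambda_j^2\,\Delta(\pi_j)^2 .$$

### 3.2 The constant must depend on the group

**Example 3.5.** Let $\mathbb Z_p$, with $p$ prime, rotate the input and output planes, and let $\mu$ be standard Gaussian. For even $n\ge4$ and equally spaced unit vectors $w_i$,

$$f(x)=\frac4n\sum_{i=1}^nw_i\,\mathrm{ReLU}(w_i\cdot x)=x .$$

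Here $\Lambda_1^2=8/n$, so $\mathcal E\le\sqrt8\,\pi/n$ for every $p$. A GCNN with fewer than $p$ first-layer neurons fixes all of them and is therefore constant. Its error is at least $\sqrt2$. Thus no pair $(\beta,\gamma)$ works for all groups, even if only outputs are compared.

**Proposition 3.6.** *Let $\Gamma\le G$ have index $v$.*

*(i) If $v\ge2$, then $(1,\gamma)$-rounding at width $v-1$ requires $\gamma\ge\sqrt v/2$.*

*(ii) If $\Gamma$ maps onto $\mathbb Z_q$ and $p$ is a positive integer with $\beta p<q$, then $(\beta,\gamma)$-rounding at width $pv$ requires $\gamma\ge p/(\sqrt2\,\pi)$.*

*Proof.* For (i), let $C$ consist of all but one of the basis vectors of $\mathbb R^{G/\Gamma}$. Each $u\in C$ has $\varepsilon(u,C)^2=2/v$.

For (ii), induce the plane rotation representation of $\mathbb Z_q$ from $\Gamma$ to $G$. This gives $v$ orthogonal planes permuted by $G$. Let $C$ contain $p$ equally spaced unit vectors in each. Every $u\in C$ has $\varepsilon(u,C)\le\pi/p$.

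In either case, suppose that $\|u-y\|^2<1/2$ for some $u\in C$, and let $K$ be the stabilizer of $y$. Then

$$\frac1{|K|}\sum_{h\in K}\langle hu,u\rangle=\|\Pi_Ku\|^2>\frac12 .$$

The summand vanishes outside the conjugate $\Gamma'$ of $\Gamma$ that preserves the line or plane of $u$. So $|K\cap\Gamma'|>|K|/2$, which forces $K\le\Gamma'$. In (ii), $K$ must also act trivially on the plane, since otherwise $\Pi_Ku=0$.

The orbit of $y$ thus has at least $v$ points in (i) and at least $qv$ points in (ii). This exceeds the allowed size of $\Omega$. Hence $\operatorname{dist}(u,\Omega)\ge1/\sqrt2$ for every $u\in C$. ∎

Both configurations occur as first layers with Gaussian inputs. The proof allows $y$ to be any function in $L^2(\mu)$, so it applies to GCNN layers at any depth.

### 3.3 Connection to the permutation conjecture

Bökman and Kahl observe that, with symmetric initialization and data, SGD is as likely to produce a transformed net as the original. The following is a quantitative form of their deduction, for activations and without assumptions on the permutations.

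**Corollary 3.7.** *Let $\theta,\theta'$ be independent nets with a common law that is invariant under each map $\theta\mapsto\theta^g$. Use the neurons $z'^j_i$ of $\theta'$ as reference sets for $\theta$. The GCNN of Proposition 3.2 satisfies*

$$\mathbb E\|\bar f-f^G\|^2\le\gamma^2\,\mathbb E\,\mathcal E^2\le\gamma^2\,\mathbb E\sum_j\Lambda_j^2\min_\pi\sum_i\|z_i^j-z'^j_{\pi(i)}\|^2 .$$

*Proof.* The pairs $(\theta^g,\theta')$ and $(\theta,\theta')$ have the same law, and $\Lambda_j(\theta^g)=\Lambda_j(\theta)$. Therefore $\mathbb E\,\mathcal E^2=\mathbb E\sum_j\Lambda_j^2\sum_i\operatorname{dist}(z_i^j,C_j)^2$. Matching to nearest points costs no more than matching by a permutation. ∎

## 4 Networks on sets and graphs

For data on $m$ unordered objects, the constants in Theorem 3.4 grow faster than any power of $m$. At polynomial width this dependence can be removed.

**Theorem 4.1.** *For every integer $k\ge1$ there is $m_0(k)$ such that, for $m\ge m_0(k)$, the following hold for $S_m$ at width $m^k$.*

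*(a) It has $(4(k+1)^k,4000)$-rounding. Each point of $\Omega$ can be taken to be fixed by $\mathrm{Alt}([m]\setminus T)$ for some $T$ with $|T|\le k$.*

*(b) For $0<\eta\le\frac12$ it has $\big(\frac1{1-\eta},\frac{\gamma_k}{\sqrt\eta}\big)$-rounding, where $\gamma_k=\exp((1+o(1))\sqrt{k\ln k})$ depends only on $k$.*

*(c) For every fixed $\beta\ge1$, $(\beta,\gamma)$-rounding requires $\gamma\ge\exp((1-o(1))\sqrt{k\ln k})$. For $\beta=1$ it requires $\gamma\ge\frac12\sqrt{m!/(m-k)!}$.*

Here $o(1)$ refers to $k\to\infty$. We use two classical results.

- The largest order of an element of $S_k$ is $\exp((1+o(1))\sqrt{k\ln k})$ (Landau [12]).
- Every connected Cayley graph of a permutation group of degree $k$ has diameter at most $\exp((1+o(1))\sqrt{k\ln k})$ (Babai and Seress [18]). This bounds $D(S_k)$.

We also need two lemmas, proved in Appendices A and B. Write $T^c=[m]\setminus T$.

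**Lemma 4.2.** *Let $m\ge m_0(k)$ and $1\le M\le2m^k$. Let $u$ be a vector in an orthogonal representation of $S_m$. Suppose that $A\subset S_m$ has at least $m!/M$ elements and that $\|gu-hu\|\le d$ for all $g,h\in A$. Then there is $T\subset[m]$ with*

$$|T|\le k,\qquad m^{|T|}\le(k+1)^kM,\qquad \ell_u\le1322\,d\ \text{ on }\mathrm{Alt}(T^c).$$

**Lemma 4.3.** *Let $m\ge k^2+k+3$. If $\Sigma=\Sigma^{-1}\subset S_m$ contains $\mathrm{Alt}(T^c)$ with $|T|\le k$, then every element of $\langle\Sigma\rangle$ is a product of at most $D(S_{k+2})+200k^2$ elements of $\Sigma$.*

*Proof of Theorem 4.1.* Let $0<\eta\le\frac12$. Some $c\in N(u)$ is within $r(u)$ of $gu$ for at least $m!/(2|N(u)|)$ permutations $g$. Apply Lemma 4.2 to these permutations, with $M=2|N(u)|$ and $d=2r(u)$. We get $T$ with $\ell_u\le2644\,r(u)$ on $\mathrm{Alt}(T^c)$.

For (a), take $\eta=\frac12$ and $K_u=\mathrm{Alt}(T^c)$. Its index is at most $2m^{|T|}\le4(k+1)^k|N(u)|$. Lemma 3.3 and (1) give $\gamma\le2646\sqrt2<4000$. Each point of $\Omega$ is fixed by a conjugate of some $K_u$.

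For (b), let $K_u$ be generated by $\Sigma=\{g:\ell_u(g)\le2644\,r(u)\}$. Its index is bounded by (2). Lemmas 4.3 and 3.3, with (1), give the claim for

$$\gamma_k=2644\big(D(S_{k+2})+200k^2\big)+2 .$$

For (c), choose $s\in S_k$ of largest order $q$. The subgroup $\langle s\rangle\times S_{m-k}$ maps onto $\mathbb Z_q$ and has index at most $m^k/q$. For large $k$, apply Proposition 3.6(ii) with $p=\lceil q/\beta\rceil-1$. The last claim is Proposition 3.6(i) with $\Gamma=S_{m-k}$. ∎

Part (a) limits networks that have no symmetry built in. Let the inputs be adjacency matrices of graphs on $[m]$. Call two graphs *equivalent* if they satisfy the same first-order sentences with counting quantifiers and $2k$ variables. This is indistinguishability by the $(2k-1)$-dimensional Weisfeiler–Leman test [7]. For an invariant scalar target $f^*$, let $e_k(f^*)$ be the least $L^2(\mu)$-error of a function that is constant on equivalence classes.

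**Corollary 4.4.** *Let $k\ge2$ and $m\ge m_0(k)$. Every fully connected ReLU-network with hidden widths at most $m^k$, of any depth, satisfies*

$$\|f-f^*\|+4000\,\mathcal E\ \ge\ e_k(f^*).$$

The proof is in Appendix C. For large $m$ there are equivalent non-isomorphic graphs [7]. If $\mu$ is an equal mixture of their random relabellings, with labels $\pm1$, then $e_k(f^*)=1$. A net of width $m^k$ that solves this task must have defect bounded away from zero, whatever the reference sets. By Corollary 3.7, symmetric training that solves it cannot have vanishing expected matching cost between independent runs.

## 5 Conclusions and future work

Aligned neurons certify that a GCNN is nearby, even when the aligning permutations are far from a representation. For flips this costs no width and a factor of three in the matching error. For the symmetric group at polynomial width, a little extra width makes the constant independent of the number of objects.

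Two questions remain. We do not know whether the bounds in Theorem 4.1(c) persist when only outputs are compared. We also do not know whether $S_m$ admits rounding with an absolute constant and a polynomial increase of width at *all* widths.

## A Proof of Lemma 4.2

Write $\ell=\ell_u$. Call $T$ a *$\lambda$-support* if $\ell\le\lambda$ on $\mathrm{Alt}(T^c)$. We find a support of size $O(k\sqrt m)$ and shrink it three times. Throughout, $m$ is large in terms of $k$.

**Step 1: almost all rows of a grid can be permuted at once.** Arrange $b^2$ points of $[m]$ in a square grid, where $b=\lfloor\sqrt m\rfloor$. Let $Q=Q_1\times\dots\times Q_b$, where $Q_i$ is the alternating group of row $i$. Write $Q_I=\prod_{i\in I}Q_i$ for $I\subset[b]$.

Some coset $g_0Q$ contains at least $|Q|/M$ elements of $A$. Let $h$ be uniform on $Q\cap g_0^{-1}A$. Put $R=(b-1)/4$, and choose an inclusion-maximal $I$ for which some $a_I\in Q_I$ satisfies

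$$\Pr(h_I=a_I)\ge R^{|I|}/|Q_I| .$$

The empty set qualifies. The left side is at most $M/|Q_I|$, so $R^{|I|}\le2m^k$. Hence $|I|\le2k$.

Let $I'=[b]\setminus I$, and let $\nu$ be the law of $h_{I'}$ given $h_I=a_I$. By maximality, for every nonempty $J\subset I'$ the marginal $\nu_J$ has point masses at most $R^{|J|}/|Q_J|$.

Take an irreducible unitary representation $\psi$ of $Q_{I'}$ that is nontrivial on exactly the factors in $J\ne\emptyset$. For $b\ge6$, nontrivial irreducible representations of $A_b$ have dimension at least $b-1$. So $\dim\psi\ge(b-1)^{|J|}$, and Plancherel's identity on $Q_J$ gives

$$\Big\|\sum_h\nu(h)\psi(h)\Big\|^2\le\frac{|Q_J|\sum_a\nu_J(a)^2}{\dim\psi}\le\Big(\frac R{b-1}\Big)^{|J|}\le\frac14 .$$

Let $w=u-\Pi_{Q_{I'}}u$. The complexified span of its $Q_{I'}$-orbit has no trivial component, so $\|\sum_h\nu(h)hw\|\le\|w\|/2$. The vectors $hw$, for $h$ in the support of $\nu$, have norm $\|w\|$ and are pairwise within $d$. Each is thus within $d$ of their mean, which gives $\|w\|\le2d$. We conclude that $\ell\le4d$ on $Q_{I'}$.

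The same argument applies to the columns.

**Step 2: a first support.** Discard exactly $2k$ rows and $2k$ columns, including the exceptional ones from Step 1. Let $V$ be the remaining subgrid.

Every permutation $p$ of $V$ is a product of a permutation within rows, one within columns, and one within rows. Indeed, form the regular bipartite multigraph with an edge from the row of $i$ to the row of $p(i)$ for each $i\in V$. By König's theorem its edges can be properly coloured by the columns of $V$. Move each point to the column given by its colour, then to its destination row, and then to its destination.

These permutations may be odd on some rows or columns. For each retained row, fix a transposition of two of its points in discarded columns. Do the same for each retained column, using discarded rows. These transpositions are disjoint from one another and from $V$, so they generate an abelian group $B$ that commutes with $\mathrm{Sym}(V)$. Using them to correct parities, we find for each $p\in\mathrm{Sym}(V)$ an $e\in B$ with $\ell(pe)\le12d$.

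Every element of $\mathrm{Alt}(V)$ is a commutator $[p,p']$ in $\mathrm{Sym}(V)$ [15], and $[pe,p'e']=[p,p']$ for $e,e'\in B$. So $V^c$ is a $48d$-support. Its size is at most

$$(b+1)^2-(b-2k)^2\le(4k+2)\sqrt m .$$

**Step 3: shrinking a support.** Suppose that $T$ is a $\lambda$-support with $|T|\le t$, that $m\ge3t+2$, and that

$$\binom t{a+1}\Big(\frac tm\Big)^{a+1}<\frac1M .\tag{3}$$

We claim that there is a $(3\lambda+2d)$-support of size at most $a$.

Fix $g\in A$. For uniform $h\in S_m$, the left side of (3) bounds the probability that $|hT\cap gT|\ge a+1$. So some $h\in A$ has $|hT\cap gT|\le a$. Since $\ell(g^{-1}h)\le d$, conjugation shows that $T'=g^{-1}hT$ is a $(\lambda+2d)$-support. Also $|T\cap T'|\le a$.

Let $p$ be an even permutation fixing $T\cap T'$ pointwise, and put $F=T\setminus T'$. Both $\mathrm{Alt}(T^c)$ and $\mathrm{Alt}(T'^c)$ are $t$-transitive. Choose $p_1\in\mathrm{Alt}(T^c)$ that moves $p(F)\setminus T$ outside $T\cup T'$. Since $p(F)\cap T\subset F$, the set $p_1p(F)$ avoids $T'$. We can therefore choose $p_2\in\mathrm{Alt}(T'^c)$ with $p_2p_1p(i)=i$ for all $i\in F$.

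Now $p_2p_1p\in\mathrm{Alt}(T^c)$, so $\ell(p)\le\lambda+(\lambda+2d)+\lambda$. Thus $T\cap T'$ is the required support.

**Step 4: three applications of Step 3.**

1. Take $t=\lfloor(4k+2)\sqrt m\rfloor$ and $a=\lfloor\ln^2m\rfloor$. The left side of (3) is at most $(4k+2)^{2a+2}/(a+1)!$, which decays faster than any power of $m$. We get a $146d$-support of size at most $\ln^2m$.
2. Take $t=\lfloor\ln^2m\rfloor$ and $a=k$. The left side is at most $(\ln^4m/m)^{k+1}<1/(2m^k)$. We get a $440d$-support of size at most $k$.
3. Take $t=k$ and the least $a\ge0$ satisfying (3). Then $a\le k$, and we get a $1322d$-support of size at most $a$.

By minimality of the last $a$, or because $M\ge1$ if $a=0$,

$$m^a\le M\binom ka k^a\le M(k+1)^k .\qquad∎$$

## B Proof of Lemma 4.3

Lengths in this proof are word lengths in $\Sigma$. Let $K=\langle\Sigma\rangle$, and let $O$ be the $K$-orbit containing $T^c$.

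For $a\in O\cap T$, take a shortest word $w_a$ with $w_a(a)\notin T$. The points visited before leaving $T$ are distinct, so $w_a$ has length at most $k$. The set $T_a=w_a^{-1}T$ omits $a$. Every element of $\mathrm{Alt}(T_a^c)=w_a^{-1}\mathrm{Alt}(T^c)w_a$ has length at most $2k+1$.

Choose distinct points $p,q$ outside $T$ and all the $T_a$. Then $(a\,p\,q)$ has length at most $2k+1$ for every $a\in O\setminus\{p,q\}$. Any 3-cycle in $O$ lies in $\mathrm{Alt}(Y)$ for some $Y\subset O$ with $p,q\in Y$ and $|Y|\le5$. This group has order at most 60 and is generated by the cycles $(a\,p\,q)$ that it contains. So every 3-cycle in $O$ has length at most $60(2k+1)$.

Given $g\in\mathrm{Alt}(O)$, we make it fix the points of $O\cap T$ one at a time. If $g(a)\ne a$, multiply on the left by the 3-cycle $(g(a)\ a\ y)$, with $y\in T^c\setminus\{g(a)\}$. This does not disturb points of $T$ that are already fixed. After at most $k$ steps we reach $\mathrm{Alt}(T^c)$. Hence every element of $\mathrm{Alt}(O)$ lies in $K$ and has length at most $60k(2k+1)+1\le200k^2$.

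Finally, the homomorphism $g\mapsto(g|_{O^c},\operatorname{sign}(g|_O))$ on $K$ has kernel $\mathrm{Alt}(O)$, and its image embeds in $S_{k+2}$. Every coset of the kernel therefore contains a word of length at most $D(S_{k+2})$. ∎

## C Proof of Corollary 4.4

Construct $\bar f$ by Theorem 4.1(a) and Proposition 3.2. Then

$$\|\bar f-f^*\|\le\|f-f^*\|+4000\,\mathcal E .$$

It suffices to show that $\bar f$ is constant on equivalence classes. We follow the support argument for symmetric circuits [3].

Each channel of $\bar f$ is fixed by the even permutations that fix some injective $k$-tuple $t$. By layerwise equivariance, so is the function $y$ that it computes. Let $\mathrm{tp}(x,s)$ denote the set of $2k$-variable counting formulas satisfied by the tuple $s$ in the graph $x$. We show by induction on the layer that $(gy)(x)$ is a function of $\mathrm{tp}(x,gt)$.

Input coordinates have this property because $k\ge2$. For the induction step, choose one representative in each orbit of the previous layer. The hypothesis lets us write

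$$(gy)(x)=b+\sum_F\sum_s w_F(g^{-1}s)\,F(\mathrm{tp}(x,s)),$$

where $s$ ranges over injective $k$-tuples and there is one function $F$ for each representative.

Averaging over the even permutations fixing $t$ leaves $y$ unchanged, so we may take each $w_F$ to be invariant under them. As $m\ge2k+2$, the coefficient $w_F(g^{-1}s)$ then depends only on which entries of $s$ equal which entries of $gt$.

Thus $(gy)(x)$ is determined by the number of tuples $s$ of each type and each equality pattern with $gt$. Among graphs on $[m]$, each type is defined by a single formula. These numbers can therefore be expressed with $2k$ variables, so they are determined by $\mathrm{tp}(x,gt)$. This completes the induction.

For the output we average over all of $S_m$, which makes each $w_F$ constant. Then $\bar f(x)$ depends only on the number of tuples of each type, and equivalent graphs agree on these numbers. ∎
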